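# Where the Sample Quantile Can Be Beaten: Superefficiency and Testability in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozek (2005) combined M-estimators with fixed window widths in order to lower the asymptotic variance of the sample quantile over a broad class of distributions. We determine the classes on which any estimator can lower its pointwise asymptotic risk. The result holds for i.i.d. sampling from an arbitrary model, for any asymptotically linear reference estimator of a finite-dimensional parameter with nonsingular covariance, and for monotone radial losses of polynomial growth. The reference estimator can be beaten throughout a class if and only if the class is a countable union of classes that can be tested against local alternatives along the influence function. The answer therefore does not depend on the loss, and the improvement need not raise the pointwise asymptotic risk anywhere. Among distributions with a positive density at the quantile, one estimator beats the sample $p$-quantile at every symmetric density if and only if $p\ne1/2$. Hellinger geometry cannot replace testability: we construct two isometric compact classes, with the same quantiles, of which only one admits an improvement.

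*AMS subject classification.* Primary 62G20; secondary 62G05, 62G10, 62G30.

*Keywords and phrases.* Asymptotic risk, local power, M-estimators, quantiles, superefficiency.

## 1 Introduction

Consider a sample $Y_1,\dots,Y_n$ from a distribution function $F$, with empirical distribution function $\hat F_n$, and fix $p\in(0,1)$. Write $Q(F)=F^{-1}(p)$, and let $\mathcal M_p$ be the set of all $F$ with a positive derivative $f(Q)$ at $Q=Q(F)$. On $\mathcal M_p$ the sample quantile $\hat q_n=Q(\hat F_n)$ is asymptotically linear with influence function

$$\varphi_F(y)=\frac{p-1\{y\le Q\}}{f(Q)},\tag{1}$$

cf. Ghosh (1971).

Smoothing with a vanishing window improves $\hat q_n$ only at the second order, cf. Reiss (1980), Azzalini (1981), Falk (1984) and, for regression, Fernandes, Guerre and Horta (2021). Kozek (2003, 2005) sought an improvement of the first order, initially near the normal law and then in general. He kept the windows fixed and took linear combinations of the resulting M-estimators. Such a combination can have a smaller asymptotic variance than $\hat q_n$, but it estimates $Q(F)$ only at those $F$ where its bias vanishes. This raises the question of how broad a class of distributions can be if one estimator, of any form, is to beat $\hat q_n$ at all its members.

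This is a question about superefficiency. In regular parametric models the points of superefficiency form a Lebesgue null set, cf. Le Cam (1953), Bahadur (1964) and van der Vaart (1997). For asymptotically normal estimators in one-parameter models they are countable (Vovk, 2009). In curve estimation every point can be one (Brown, Low and Zhao, 1997).

The work closest to ours is Chen and Santos (2018), which develops an idea of Hausman (1978). At one fixed distribution they relate the existence of better estimators to the existence of specification tests with local power. Both are decided there by a tangent space or a convex tangent cone. We ask for one estimator that works on an entire class, and the class need have no tangent structure.

Our main result, Theorem 2.1, gives a necessary and sufficient condition. It assumes i.i.d. sampling, a monotone radial loss of polynomial growth, and an asymptotically linear reference estimator with nonsingular covariance. It assumes nothing about the dimension, topology or domination of the model. The condition is that the class be a countable union of classes that can be tested against alternatives at distance of order $n^{-1/2}$ in the direction of the influence function. Theorem 6.1 shows that no condition on the Hellinger geometry of the class could serve instead.

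All risk comparisons are pointwise in $F$. Our estimators are built to prove existence, and their gains may be small.

Section 2 states the main theorem, and Sections 3 and 4 prove its two halves. Section 5 applies it to Kozek's estimators, to parametric families and to symmetric distributions. Section 6 contains the negative results, including a sharp smoothness threshold for a class defined by a quadratic constraint.

## 2 Estimators, Local Alternatives and Testable Classes

Let $\mathcal M$ be any set of probability measures on a measurable space, and let $\psi:\mathcal M\to\mathbb R^k$. We are given a *reference estimator* $\hat\psi_n$ such that, for each $F\in\mathcal M$,

$$\sqrt n\,(\hat\psi_n-\psi(F))=\Delta_n+o_P(1),\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\varphi_F(Y_i).\tag{2}$$

Here $E_F\varphi_F=0$, and $\Sigma_F=E_F\varphi_F\varphi_F^T$ is finite and nonsingular. No uniformity in $F$ is assumed.

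A *loss* is a function $\ell(z)=\ell_0(|z|)$, where $\ell_0\ge0$ is nondecreasing, left-continuous, bounded by a polynomial, and not constant on $(0,\infty)$. Examples are $|z|^2$, $|z|$ and $1\{|z|>1\}$. The asymptotic risk of an estimator $T=(T_n)$ is

$$R(T,F)=\lim_{b\to\infty}\limsup_{n\to\infty}E_F\min\{b,\ \ell(\sqrt n(T_n-\psi(F)))\}.\tag{3}$$

The reference estimator has risk $R_0(F)=E\ell(W_F)$, where $W_F\sim N(0,\Sigma_F)$. We say that $T$ *beats* it at $F$ if $R(T,F)<R_0(F)$. We shall also use

$$\ell_b(z)=\min\{b,\ \inf_y(\ell(y)+b|z-y|)\},\qquad b=1,2,\dots$$

These functions are $b$-Lipschitz and nondecreasing in $|z|$. They increase to $\ell$, since $\ell$ is lower semicontinuous.

For $t\in\mathbb R^k$ define the local alternative $F_{n,t}$ by

$$\frac{dF_{n,t}}{dF}=\frac{\{1+t^T\varphi_F/(2\sqrt n)\}^2}{1+t^T\Sigma_Ft/(4n)}.$$

It depends on $(n,t)$ only through $t/\sqrt n$, and it need not belong to $\mathcal M$. A test $\tau_n$ is a statistic of $n$ observations with values in $[0,1]$. Its local power is $\pi_n(F,t)=E_{F_{n,t}}\tau_n$.

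**DEFINITION 2.1** *A class $A\subset\mathcal M$ is* testable *if there is one sequence of tests such that, for every $F\in A$ and some finite $L=L(F)$,*

$$\limsup_{n\to\infty}\pi_n(F,0)<\liminf_{n\to\infty}\max_{|t|\le L}\pi_n(F,t).\tag{4}$$

**THEOREM 2.1** *Assume (2). For an arbitrary $S\subset\mathcal M$ the following are equivalent.*

(a) *For some loss, some estimator beats $\hat\psi_n$ at every $F\in S$ when the upper limit in (3) is restricted to some fixed sequence $n_1<n_2<\cdots$ with bounded ratios $n_{j+1}/n_j$.*

(b) *$S$ is a countable union of testable classes.*

(c) *For every loss there is an estimator $T$, with $|T_n-\hat\psi_n|\le n^{-1/2}$ for all samples, such that*

$$R(T,F)\le R_0(F)\ \text{ for all }F\in\mathcal M,\qquad R(T,F)<R_0(F)\ \text{ for all }F\in S.$$

We call such an $S$ a *class of superefficiency*. By the theorem, these classes are the same for all losses and are closed under countable unions. Moreover, an estimator that wins on $S$ but is inconsistent elsewhere can always be replaced by one that wins on $S$ and is nowhere worse.

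The sample sizes in (a) have a historical interest. For the normal mean and the loss $1\{|z|>1\}$, Le Cam (1953, Example 4) obtained superefficiency on an uncountable set along $n=7^{2j}$. He asserted without proof that the restriction on $n$ could be removed, and Vovk (2009, Section 3.3) asked for a verification. The implication (a)⇒(c) removes the restriction in the sense of (3), although it does not preserve the size of the gain.

Clearly (c) implies (a). For the other implications we use three standard facts, cf. van der Vaart (1998, Chapters 6 and 7) for the second.

*Hellinger distance.* Let $d(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$. The total variation distance between $F^n$ and $G^n$ is at most $\sqrt n\,d(F,G)$. Taking absolute values and projecting onto the unit ball are contractions in $L^2(F)$, so

$$4n\,d(F_{n,t},F_{n,s})^2\le(t-s)^T\Sigma_F(t-s).$$

Hence $\pi_n(F,\cdot)$ is Lipschitz, uniformly in $n$.

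*Le Cam's third lemma.* Put $e_t(x)=\exp(t^Tx-t^T\Sigma_Ft/2)$. Under $F$, the likelihood ratio of $F_{n,t}^n$ is $e_t(\Delta_n)+o_P(1)$. So, if $(\tau_n,\Delta_n)$ converges in law to $(\tau,W)$ under $F$ along a subsequence, then along that subsequence

$$\pi_n(F,t)\to E[\tau\,e_t(W)].\tag{5}$$

Also, for bounded $t_n$, the law of $\sqrt n(\hat\psi_n-\psi(F))-\Sigma_Ft_n$ under $F_{n,t_n}$ tends to $N(0,\Sigma_F)$.

*The local asymptotic minimax theorem* (van der Vaart and Wellner, 1996, Theorem 3.11.5). Let the experiments $(P_{n,t})$ be locally asymptotically normal with nonsingular information $J$, and let $\sqrt n(\kappa_n(t)-\kappa_n(0))\to\Gamma t$. Then every estimator satisfies

$$\sup_{I\text{ finite}}\liminf_n\max_{t\in I}E_{n,t}\,\ell_b(\sqrt n(T_n-\kappa_n(t)))\ge\int\ell_b\,dN(0,\Gamma J^{-1}\Gamma^T).\tag{6}$$

Here $n$ may run through a subsequence.

## 3 Tests Obtained from Estimators

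A superefficient estimator must have a larger risk at some local alternative. We detect this by computing the estimator on a small part of the sample and measuring its error against the reference estimator from the whole sample.

**PROOF OF THEOREM 2.1, (a)⇒(b).** Let $T$ be as in (a), with $n_{j+1}\le Cn_j$. For positive integers $b$ and $N$, let $m=m(n)$ be the largest $n_j\le n/N$, and put

$$\tau_n=b^{-1}\ell_b\big(\sqrt m\,(T_m-\hat\psi_n)\big).$$

Here and below, statistics that are undefined for small $n$ are set to zero. We have $N\le n/m\le CN$ for large $n$. There are countably many pairs $(b,N)$, so it suffices to show that each $F\in S$ satisfies (4) for one of them.

Let $R<R_0(F)$ be the risk of $T$ at $F$ along $(n_j)$. Choose $b$ and $\delta>0$ with $E\ell_b(W_F)>R+3\delta$, and set

$$r_m(s)=E_{F_{m,s}}\ell_b\big(\sqrt m(T_m-\psi(F))-\Sigma_Fs\big).$$

Then $\limsup r_m(0)\le R$. By (6) with $J=\Gamma=\Sigma_F$, there is a finite set $I$ with $\liminf\max_{s\in I}r_m(s)\ge R+3\delta$.

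For fixed $s$ we have $F_{m,s}=F_{n,t_n}$, where $t_n=s\sqrt{n/m}$ is bounded. Furthermore,

$$\sqrt m(\hat\psi_n-\psi(F))-\Sigma_Fs=\sqrt{m/n}\,\{\sqrt n(\hat\psi_n-\psi(F))-\Sigma_Ft_n\}.$$

Since $\ell_b$ is bounded and $b$-Lipschitz, Le Cam's third lemma gives

$$\limsup_n|b\,\pi_n(F,t_n)-r_m(s)|\le bN^{-1/2}E|W_F|.$$

Choose $N$ so that the right side is at most $\delta$, and let $L=\sqrt{CN}\max_{s\in I}|s|$. The left side of (4) is then at most $(R+\delta)/b$, and the right side is at least $(R+2\delta)/b$. □

## 4 Estimators Obtained from Tests

We first turn a test into a bounded statistic that is negatively correlated with the error of the reference estimator. We then use this statistic as a correction. Finally we switch the correction off wherever it might do harm.

Let $\hat\psi_m^{(i)}$ be the reference estimator computed from the $i$th block of $m$ observations. For the distribution $F$ under consideration put

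$$D_m=m^{-1/2}\sum_{i=1}^{2m}\varphi_F(Y_i),\qquad U_m=\sqrt m\,(\hat\psi_m^{(1)}-\hat\psi_m^{(2)}).$$

Note that $U_m$ is observable. A *correction* is a sequence of statistics $\gamma_m(Y_1,\dots,Y_{2m})\in\mathbb R^k$ with $|\gamma_m|\le1$.

**LEMMA 4.1** *If $A$ is testable, there is a countable family of corrections such that every $F\in A$ satisfies $\limsup_mE_F[D_m^T\gamma_m]<0$ for some member of the family.*

**PROOF OF LEMMA 4.1.** Let $\tau_m^{[N]}$ be the product of the values of $\tau_{\lfloor m/N\rfloor}$ on $N$ disjoint blocks of $Y_1,\dots,Y_m$. Let $\mathcal V$ be a countable, uniformly dense set of compactly supported continuous maps $\mathbb R^k\to\mathbb R^k$. It is dense in $L^2$ of every normal law. Our family consists of

$$\gamma_m=\frac{\tau_m^{[N]}\,v(U_m)}{1+\|v\|_\infty},\qquad N\ge1,\ v\in\mathcal V.\tag{7}$$

Fix $F\in A$ and write $\Sigma=\Sigma_F$. By (4) and the Lipschitz property of the power, there are a finite set $I$ and numbers $0\le\alpha<\beta$ such that

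$$\limsup_n\pi_n(F,0)\le\alpha,\qquad\liminf_n\max_{t\in I}\pi_n(F,t)\ge\beta.$$

Choose $N$ with $2c:=\beta^N-|I|\alpha^N>0$, and put $I'=\sqrt N\,I$. The power $\pi'_m$ of $\tau_m^{[N]}$ satisfies $\pi_m'(F,\sqrt Nt)=\pi_{\lfloor m/N\rfloor}(F,t)^N+o(1)$. Hence

$$\limsup_m\sum_{t\in I'}\{\pi_m'(F,0)-\pi_m'(F,t)\}\le-2c.\tag{8}$$

Let $W_1,W_2$ be independent $N(0,\Sigma)$ vectors, and define

$$v_0(y)=-\sum_{t\in I'}\int_0^1t\,\exp(st^Ty-s^2t^T\Sigma t)\,ds.$$

A Gaussian integration gives

$$E\big[t^T(x+W_2)\,e^{st^T(x-W_2)-s^2t^T\Sigma t}\big]=(t^Tx-st^T\Sigma t)\,e_{st}(x)=\frac{\partial}{\partial s}e_{st}(x).$$

Integrating over $s$, we obtain the identity on which the construction rests:

$$E\big[(W_1+W_2)^Tv_0(W_1-W_2)\mid W_1\big]=\sum_{t\in I'}\{1-e_t(W_1)\}.\tag{9}$$

Choose $v\in\mathcal V$ with $E\big[|W_1+W_2|\,|(v-v_0)(W_1-W_2)|\big]\le c$.

Every subsequence has a further subsequence along which $(\tau_m^{[N]},D_m,U_m)$ converges in law to $(\tau,W_1+W_2,W_1-W_2)$, with $W_2$ independent of $(\tau,W_1)$. The sequence $D_m$ is bounded in $L^2$, so expectations converge. By (9),

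$$\lim E_F[\tau_m^{[N]}D_m^Tv(U_m)]\le c+\sum_{t\in I'}E[\tau\{1-e_t(W_1)\}].$$

By (5) and (8), the right side is at most $-c$. □

**LEMMA 4.2** *Fix a loss, a positive definite matrix $\Sigma_0$ and $c>0$. There are a matrix $B$ with $\|B\|\le1$, a number $\lambda_0\in(0,1/2]$ and a bounded open neighbourhood $\mathcal O$ of $\Sigma_0$ with the following property. Suppose that $G\in\mathcal M$ and a correction satisfy*

$$\Sigma_G\in\mathcal O,\qquad\limsup_mE_G[D_m^T\gamma_m]\le-c.\tag{10}$$

*Then, for every $0<\lambda\le\lambda_0$, the estimator*

$$T_n=\hat\psi_n+\lambda n^{-1/2}B\gamma_{\lfloor\lambda^2n\rfloor}\tag{11}$$

*beats $\hat\psi_n$ at $G$.*

**PROOF OF LEMMA 4.2.** For $W\sim N(0,\Sigma)$ put $\bar\ell_\Sigma(z)=E\ell(z+W)$. This function is even and smooth. Its derivatives have polynomial growth, uniformly over compact sets of positive definite $\Sigma$. Its Hessian $H(\Sigma)$ at zero is continuous in $\Sigma$, and

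$$a^TH(\Sigma)a=\operatorname{Cov}(\ell(W),X^2),\qquad X=a^T\Sigma^{-1}W.$$

Let $a\ne0$. By Anderson's (1955) inequality, $E[\ell(W)\mid X=x]$ is a nondecreasing function of $|x|$. It is not constant, because it tends to $\sup\ell>E\ell(W)$. The covariance is therefore positive, and $H(\Sigma)$ is positive definite.

Put $H_0=H(\Sigma_0)$ and $B=\eta H_0^{-1}$, where $\eta>0$ and $\eta\|H_0^{-1}\|\le\min(1,c)$. In (2), separate the first $2\lfloor\lambda^2n\rfloor$ observations from the rest. Every subsequence then has a further subsequence along which $\sqrt n(T_n-\psi(G))$ converges in law to

$$Z=\lambda(D+B\gamma)+W'.$$

Here $D\sim N(0,2\Sigma_G)$, $|\gamma|\le1$ and $E[D^T\gamma]\le-c$. The vector $W'$ is independent of $(D,\gamma)$ and has law $N(0,\Sigma')$, where $\Sigma'=(1-2\lambda^2)\Sigma_G$.

Since $\lambda D+W'\sim N(0,\Sigma_G)$, Taylor's formula gives

$$\begin{aligned}E\ell(Z)-R_0(G)&=E\bar\ell_{\Sigma'}(\lambda D+\lambda B\gamma)-E\bar\ell_{\Sigma'}(\lambda D)\\&=\lambda^2E\big[D^TH(\Sigma')B\gamma+\tfrac12\gamma^TB^TH(\Sigma')B\gamma\big]+O(\lambda^3).\end{aligned}$$

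The remainder is uniform for $\Sigma_G$ near $\Sigma_0$ and over the possible laws of $(D,\gamma)$. With $H_0$ in place of $H(\Sigma')$, the last expectation is at most $-\eta c+\eta c/2$. So, for small $\mathcal O$ and $\lambda_0$,

$$E\ell(Z)\le R_0(G)-\lambda^2\eta c/4.$$

Finally, $Z$ has a density and $\ell$ is continuous almost everywhere. The same bound therefore holds for $R(T,G)$. □

The next lemma uses the device of checking more and more constraints with a vanishing tolerance, cf. Dembo and Peres (1994).

**LEMMA 4.3** *Let $\xi_1,\xi_2,\dots$ be bounded statistics, each depending on finitely many observations. Let $C=\{G\in\mathcal M:E_G\xi_i\ge0\text{ for all }i\}$. There are statistics $\chi_n\in\{0,1\}$ that converge in probability to $1_C(G)$ under every $G\in\mathcal M$.*

**PROOF OF LEMMA 4.3.** Let $\bar\xi_{i,n}$ be the average of $\xi_i$ over disjoint blocks of the sample. Once $n$ reaches the block length, it is unbiased and has variance at most $c_i/n$, where $c_i$ does not depend on $G$. Choose $i(n)\to\infty$ so slowly that these averages exist for $i\le i(n)$ and $\sum_{i\le i(n)}c_i=o(\sqrt n)$. Put $\chi_n=1$ if and only if $\bar\xi_{i,n}\ge-n^{-1/4}$ for all $i\le i(n)$.

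For $G\in C$, the claim follows from Chebyshev's inequality. For $G\notin C$, one fixed average converges to a negative number. □

**PROOF OF THEOREM 2.1, (b)⇒(c).** Fix a loss. Lemma 4.1 provides one countable family of corrections for all of $S$. For each rational $c>0$, select countably many neighbourhoods $\mathcal O$ from Lemma 4.2 that cover the positive definite matrices, each with its $B$ and $\lambda_0$.

We express (10) through observable quantities. Let

$$V_m=\sqrt m\,(\hat\psi_m^{(1)}+\hat\psi_m^{(2)}-\hat\psi_m^{(3)}-\hat\psi_m^{(4)}).$$

Then $V_m=D_m-D_m'+o_P(1)$, where $D'_m$ is a copy of $D_m$ independent of $(D_m,\gamma_m)$. In particular $E[D_m'^T\gamma_m]=0$. Let $[x]_r$ be the projection of $x$ onto the ball of radius $r$ about zero. For each selected pair $(c,\mathcal O)$, fix $r$ so that $E(|V|-r)_+\le c$ whenever $V\sim N(0,4\Sigma)$ with $\Sigma\in\mathcal O$. Then, if $\Sigma_G\in\mathcal O$,

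$$\limsup_m\big|E_G\big[[V_m]_r^T\gamma_m\big]-E_G[D_m^T\gamma_m]\big|\le c.\tag{12}$$

Let $a$ run through the sums of two, possibly equal, coordinate vectors of $\mathbb R^k$. For every $G\in\mathcal M$ we have $E_G\cos(a^TU_m)\to\exp(-a^T\Sigma_Ga)$. These finitely many limits determine $\Sigma_G$ continuously.

Now take $F\in S$. Choose a correction and a rational $c>0$ with $\limsup E_F[D_m^T\gamma_m]<-3c$, and a selected $\mathcal O$ containing $\Sigma_F$. Choose rationals $q_a<\exp(-a^T\Sigma_Fa)<q_a'$ so close together that the inequalities $q_a\le\exp(-a^T\Sigma a)\le q_a'$ force $\Sigma\in\mathcal O$. By (12), for some $N$ the distribution $F$ belongs to the class $C$ of all $G\in\mathcal M$ such that

$$q_a\le E_G\cos(a^TU_m)\le q'_a,\qquad E_G\big[[V_m]_r^T\gamma_m\big]\le-2c$$

for all $a$ and all $m\ge N$. Conversely, (12) shows that every $G\in C$ satisfies (10).

Only countably many classes $C_1,C_2,\dots$ arise in this way, and they cover $S$. Each has the form required in Lemma 4.3. We construct the estimator as follows.

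1. For each $j$, form the estimator $T_n^{(j)}$ in (11) that belongs to $C_j$, with $\lambda=\min(\lambda_0,1/j)$.
2. Compute the statistics $\chi_{j,n}$ of Lemma 4.3 for the classes $C_j$, $j\le n$.
3. Let $\hat\jmath$ be the least $j\le n$ with $\chi_{j,n}=1$, and set $T_n=T_n^{(\hat\jmath)}$.
4. If there is no such $j$, set $\hat\jmath=\infty$ and $T_n=\hat\psi_n$.

For all samples, $\sqrt n\,|T_n-\hat\psi_n|\le1/\hat\jmath\le1$. Suppose that $G$ lies in some $C_j$, and take the least such $j$. Then $P_G(\hat\jmath=j)\to1$, so $R(T,G)=R(T^{(j)},G)<R_0(G)$ by Lemma 4.2. If $G$ lies in no $C_j$, then $\hat\jmath\to\infty$ in probability, and $R(T,G)=R_0(G)$. □

## 5 Combined Perturbed Quantiles and Symmetric Distributions

From now on $\mathcal M=\mathcal M_p$, $\psi=Q$ and $\hat\psi_n=\hat q_n$.

**LEMMA 5.1** *Let $X_n$ be real statistics. The class of all $F\in\mathcal M_p$ under which $X_n$ is tight and*

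$$\sup_t\liminf_nP_{F_{n,t}}(|X_n|>M)=1\quad\text{for every }M$$

*is testable. It contains every $F$ under which $X_n=n^{-1/2}\sum g_F(Y_i)+o_P(1)$, where $g_F\in L^2(F)$ is centred and $E_F[g_F\varphi_F]\neq0$.*

**PROOF OF LEMMA 5.1.** Take $\tau_n=|X_n|/(1+|X_n|)$. Tightness makes the left side of (4) smaller than one, while the right side tends to one as $L\to\infty$. In the special case, Le Cam's third lemma shows that $X_n$ has the limit law $N(tE_F[g_F\varphi_F],E_Fg_F^2)$ under $F_{n,t}$. □

Following Kozek (2005), let $Q_{p,h}(F)$ be the $p$-quantile of $Y-hZ$, where $Y\sim F$ and $Z$ is independent of $Y$. We take $Z$ standard normal. For $h>0$ the M-estimator $\hat Q_{p,h}=Q_{p,h}(\hat F_n)$ solves a smooth, strictly monotone estimating equation. It is therefore asymptotically linear at every $F$, with influence function

$$\varphi_{p,h}(y)=\frac{p-\Phi((Q_{p,h}-y)/h)}{\int k_h(Q_{p,h}-x)\,dF(x)},$$

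where $k_h$ is the $N(0,h^2)$ density. For $h=0$ it is the sample quantile. Kozek's extrapolation gives an estimator $\sum w_i\hat Q_{p,h_i}$, whose weights are rational when the windows are.

**THEOREM 5.1** *Prescribe countably many parametric families $\{F_\theta\}$, each with an open Euclidean parameter set and each differentiable in quadratic mean with nonsingular information. For every loss there is one estimator that is nowhere worse than $\hat q_n$ on $\mathcal M_p$ and beats it at every $F\in\mathcal M_p$ of the following three kinds.*

(i) *Some finite combination $\sum w_i\hat Q_{p,h_i}$ with rational weights and windows is consistent for $Q(F)$ and has a smaller asymptotic variance than $\hat q_n$ at $F$.*

(ii) *$F$ belongs to a prescribed family, and $\varphi_F$ is not a linear combination of the scores of that family at $F$.*

(iii) *$F$ has a density symmetric about some point and, if $p=1/2$, is not a Laplace distribution.*

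The condition in (ii) holds whenever the scores are continuous in $y$, because (1) has a jump.

**PROOF OF THEOREM 5.1.** By Theorem 2.1, it suffices to cover each kind by countably many classes from Lemma 5.1.

(i) Take $X_n=\sqrt n(\sum w_i\hat Q_{p,h_i}-\hat q_n)$, and let $\tilde\varphi$ be the influence function of the combination. Since $E\tilde\varphi^2<E\varphi_F^2$, the Cauchy–Schwarz inequality gives $E[(\tilde\varphi-\varphi_F)\varphi_F]<0$.

(ii) Let $F=F_\theta$ have score vector $s_\theta$. In the supremum norm,

$$F_{\theta'}-F=(\theta'-\theta)^T\int_{-\infty}^{\,\cdot}s_\theta\,dF+o(|\theta'-\theta|),$$

and this derivative is injective. Hence $\theta$ lies in a ball $U$, with rational centre and radius, on which $\|F_{\theta'}-F\|_\infty\ge c|\theta'-\theta|$ for some $c>0$. Take

$$X_n=\sqrt n\inf_{\theta'\in U}\|\hat F_n-F_{\theta'}\|_\infty.$$

Let $\delta>0$ be the distance from $\int_{-\infty}^{\,\cdot}\varphi_F\,dF$ to the range of the derivative. In approximating $F_{n,t}$, only $\theta'=\theta+O(n^{-1/2})$ matter. So $\sqrt n\inf_{\theta'\in U}\|F_{n,t}-F_{\theta'}\|_\infty\to|t|\delta$. The Kolmogorov–Smirnov statistic is tight uniformly over all distributions, and Lemma 5.1 applies.

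(iii) All perturbed medians equal the centre of symmetry. Take $X_n=\sqrt n(\hat Q_{1/2,h}-\hat Q_{1/2,h'})$ with rational $h,h'>0$. Lemma 5.1 covers $F$ unless $E[\varphi_{1/2,h}\varphi_F]$ is the same for all rational $h>0$.

Put the centre at zero, and write $q=Q(F)$ and $\bar F=1-F$. Since $\Phi(y/h)-1/2$ is odd,

$$E[\varphi_{1/2,h}\varphi_F]=\frac{\int_0^\infty k_h(y)\,\bar F(\max(y,|q|))\,dy}{2f(q)\int_0^\infty k_h(y)f(y)\,dy}.$$

Suppose this is constant over rational $h$, and hence over all $h>0$. Uniqueness of the Laplace transform in the variable $y^2$ gives $\bar F(\max(y,|q|))=\beta f(y)$ for almost all $y>0$ and some $\beta>0$. Put $p'=\min(p,1-p)=\bar F(|q|)$. Solving the equation shows that $F$ belongs to the location–scale family generated by the density proportional to

$$\exp\{-(|y|-a)_+\},\qquad a=\frac{1-2p'}{2p'}.\tag{13}$$

For $p=1/2$ this is the excluded Laplace family.

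For $p\ne1/2$ we show that the family (13) is itself testable. The asymptotic covariance of the sample quantiles of orders $u$ and $p$ is proportional to

$$c(u)=\frac{\min(u,p)-up}{f(F^{-1}(u))}.$$

This continuous function is constant on $(0,p']$ and strictly monotone on $[p',1-p']$. Fix $0<u_1<u_2<p'$. There is a constant $\rho$ such that the functional

$$F^{-1}(1/2)-F^{-1}(u_2)-\rho\{F^{-1}(u_2)-F^{-1}(u_1)\}$$

vanishes on the whole family. Let $X_n$ be $\sqrt n$ times its value at $\hat F_n$. Its asymptotic covariance with $\Delta_n$ is proportional to $c(1/2)-c(u_2)\neq0$, so Lemma 5.1 applies. □

## 6 Classes on Which the Sample Quantile Cannot Be Beaten

Category arguments of the following kind are familiar in asymptotic statistics, cf. Putter and van Zwet (1996).

**LEMMA 6.1** *Let $S\subset\mathcal M_p$ be a nonempty Baire space in a topology that is at least as fine as the Hellinger topology and makes $Q$ continuous. Suppose that $T$ beats $\hat q_n$ throughout $S$. Then there are an open set $O\subset S$, a point $F\in O$, integers $b,N$ and a number $w<E\ell_b(W_F)$ such that*

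$$E_G\,\ell_b(\sqrt n(T_n-Q(G)))\le w\qquad\text{for all }G\in O,\ n\ge N.\tag{14}$$

**PROOF OF LEMMA 6.1.** For integers $b,N$ and rational $w$, consider the set of $G\in S$ that satisfy $w<E\ell_b(W_G)$ and the inequality in (14) for all $n\ge N$. These sets cover $S$, so one of them is dense in a nonempty open set $O$. Take $F$ in its intersection with $O$. For fixed $n$, the left side of (14) is continuous in $G$, so the inequality extends to $O$. □

Together with (6), the lemma recovers two facts that also follow from Le Cam's null set theorem. First, the sample median cannot be beaten on a whole Laplace location family, in which it is efficient. By Theorem 5.1, *the symmetric densities in $\mathcal M_p$ therefore form a class of superefficiency if and only if $p\neq1/2$.*

Second, the positive $C^r$ densities on $[0,1]$ do not form such a class. To see this, use the densities $f(1+tu/\sqrt n)$, where $u$ is smooth, centred and close to $\varphi_F$ in $L^2(F)$. Smoothness alone thus cannot provide the improvement sought by Kozek.

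One might hope to replace testability by a condition saying that the class is small, or full of holes, in the Hellinger metric. This is impossible.

**THEOREM 6.1** *There are Hellinger-compact classes $S_1,S_2\subset\mathcal M_p$ and a bijection between them with the following properties.*

(i) *The bijection preserves $Q(F)$ and the density near $Q(F)$. It preserves all Hellinger distances among the members and their local alternatives.*

(ii) *On both classes, $|Q(F)-Q(G)|=o(d(F,G))$ uniformly as $d(F,G)\to0$.*

(iii) *On $S_1$ the quantile can be estimated with error $O_P(1/n)$, whereas $S_2$ is not a class of superefficiency.*

**PROOF OF THEOREM 6.1.** For $\theta\in[0,1]$ let

$$g_\theta(y)=p(1-p)\exp\{-(y-\theta)(p-1\{y<\theta\})\},\qquad m_\theta=\int_2^\infty g_\theta.$$

For a nonnegative unit vector $u\in L^2[2,3]$, let $F_{\theta,u}$ have density $g_\theta$ on $(-\infty,2)$ and $m_\theta u^2$ on $[2,3]$. Its quantile is $\theta$, and $\Sigma=1/\{p(1-p)\}$. For fixed $u$, the likelihood ratios in $\theta$ have the same laws as in the location family $g_\theta$, whose information is $p(1-p)$.

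Put $N_j=10^{8^j}$ and $r_j=1/(4j^2)$, so that $\sum r_j<1/2$. Let $\Omega$ be the compact product space of sequences

$$\omega_j=(\epsilon_j,i_j)\in\{0,1\}\times\{1,\dots,N_j\},\qquad j\ge1.$$

Given an orthonormal system $\{v_0,v_{j,\epsilon,i}\}$ in $L^2[2,3]$, define

$$\theta(\omega)=\sum_j\epsilon_j2^{-j},\qquad u_\omega=c_0\Big(v_0+\sum_jr_jv_{j,\omega_j}\Big),\qquad F_\omega=F_{\theta(\omega),u_\omega},$$

where $c_0=(1+\sum r_j^2)^{-1/2}$. For $S_1$, take the system to be normalized indicators of disjoint intervals. For $S_2$, take $v_0=1$ and let the other elements be distinct Rademacher functions. In both cases $u_\omega\ge0$, and $\omega\mapsto F_\omega$ is continuous and injective, hence a homeomorphism onto a compact class.

The inner products $\langle u_\omega,u_{\omega'}\rangle$ do not depend on the system, and $\varphi_F$ is constant on $[2,3]$. This proves (i).

If $\omega$ and $\omega'$ first differ at place $j$, their quantiles differ by at most $2^{1-j}$. The coefficient of $v_{j,\omega_j}$ shows that $d(F_\omega,F_{\omega'})\ge\sqrt{m_0}\,c_0r_j$. This proves (ii).

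In $S_1$, an observation falls in the support of $v_{j,\omega_j}$ with probability $m_\theta c_0^2r_j^2$, and it then reveals $\epsilon_j$. With probability tending to one, all digits with $j\le\log_2n$ are revealed. They determine $\theta$ to within $2/n$.

Now suppose that $T$ beats $\hat q_n$ throughout $S_2$, and apply Lemma 6.1. There is $\omega^*$ such that, for all large $j$, (14) holds whenever $\omega$ agrees with $\omega^*$ in the first $j$ places. The corresponding values of $\theta$ fill an interval of length $2^{-j}$. Let $\theta_j$ be its centre, and put $n=8^j$.

Fix $\theta$ in this interval and its binary digits. Draw the labels $i_l$, $l>j$, independently and uniformly. We compare the resulting mixture of the laws $F_\omega^n$ with $F_{\theta,\bar u}^n$, where

$$\bar u^2=c_0^2\Big\{\Big(1+\sum_{l\le j}r_lv_{l,\omega_l^*}\Big)^2+\sum_{l>j}r_l^2\Big\}.$$

The function $\bar u$ does not depend on $\theta$.

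Consider two draws $\omega,\omega'$ with $i_l\ne i_l'$ for all $l>j$. Under Lebesgue measure on $[2,3]$, condition on the functions $v_{l,\omega_l^*}$, $l\le j$. Then $u_\omega^2$ and $u_{\omega'}^2$ are independent, each with conditional mean $\bar u^2$. Hence $\int dF_\omega\,dF_{\omega'}/dF_{\theta,\bar u}=1$. For any other pair this integral is at most $9$, since $u_\omega/c_0$ and $\bar u/c_0$ lie in $[1/2,3/2]$. The $\chi^2$-divergence of the mixture from $F^n_{\theta,\bar u}$ is therefore at most

$$9^n\sum_{l>j}N_l^{-1}\to0.$$

So the risk in (14) is at most $w+o(1)$ at $F_{\theta,\bar u}$, uniformly over the interval. The interval has length $n^{-1/3}$, so it eventually contains $\theta_j+t/\sqrt n$ for each fixed $t$. These local experiments are locally asymptotically normal with information $p(1-p)$. Now (6) gives $w\ge E\ell_b(W_F)$, a contradiction. □

Thus no combination of Hellinger entropy, dimension, porosity and the modulus of continuity of $Q$ characterizes the classes of superefficiency. That information bounds may be unattainable in infinite-dimensional models was shown by Ritov and Bickel (1990). In Theorem 6.1, one and the same geometry gives both answers.

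We end with a class defined by one smooth equation, for which there is a sharp threshold. The exponent $1/4$ and the random perturbations in the proof come from the estimation of $\int f^2$, cf. Bickel and Ritov (1988) and Birgé and Massart (1995).

**THEOREM 6.2** *Fix $c>1$ and $0<s\le1$. Let $S(s)$ consist of the distributions on $[0,1]$ whose densities are positive and Hölder continuous of order $s$ on $[0,1]$ and satisfy*

$$\int_0^1f^2=c,\qquad\int_0^{Q(F)}f^2\neq pc.$$

*Then $S(s)$ is a class of superefficiency if and only if $s\ge1/4$.*

The second condition says that $\int\varphi_Ff^2\ne0$. It holds for all strictly monotone densities with $\int f^2=c$, so $S(s)$ is not empty.

**PROOF OF THEOREM 6.2.** Let $s\ge1/4$. Divide $[0,1]$ into $n$ equal cells, and let $\Pi_n$ denote averaging over cells. Put

$$\hat\Psi_n=\frac1{n-1}\sum_{i\ne j}1\{Y_i\text{ and }Y_j\text{ lie in the same cell}\}.$$

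Under a bounded density $g$, this U-statistic has mean $\int g^2-\|g-\Pi_ng\|_2^2$ and variance at most $C(\|g\|_\infty)/n$.

Let $g$ be the density of $F_{n,t}$, where $F\in S(s)$. Then $\|g-f\|_\infty=O(n^{-1/2})$, so $\|g-\Pi_ng\|_2\le C_Fn^{-1/4}+O(n^{-1/2})$. Also $\sqrt n(\int g^2-c)\to2t\int\varphi_Ff^2$. Hence $X_n=\sqrt n(\hat\Psi_n-c)$ satisfies

$$\limsup_nE_{F_{n,t}}\Big(X_n-2t\int\varphi_Ff^2\Big)^2\le C_F',$$

where $C_F'$ does not depend on $t$. Lemma 5.1 and Theorem 2.1 apply.

Let $s<1/4$, and suppose that $T$ beats $\hat q_n$ throughout $S(s)$. In the Hölder norm, $S(s)$ is a relatively open subset of a closed subset of a Banach space, so Lemma 6.1 applies. Choose a smooth $u$, with $\int uf=0$, so close to $\varphi_F$ in $L^2(F)$ that $\int uf^2\ne0$ and

$$\int\ell_b\,dN\Big(0,\frac{(E_F\varphi_Fu)^2}{E_Fu^2}\Big)>w.\tag{15}$$

Changing the sign of $u$ if necessary, assume that $\int uf^2>0$. For fixed $t$ and large $n$ put

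$$g=g_{n,t}=f\{1+(t-\log n)u/\sqrt n\}.$$

Then $0<c-\int g^2=O(n^{-1/2}\log n)$.

Take $1<\rho<1/(4s)$, and divide $[0,Q(F)/2]$ into $m=\lceil n^\rho\rceil$ equal cells. Fix a three-dimensional space of smooth functions supported in $(0,1)$. For the $i$th cell, choose an element of unit $L^2$ norm whose copy $\beta_i$ on that cell, obtained by rescaling the argument, is orthogonal to both $1$ and $g$. For signs $\epsilon_i=\pm1$ put

$$g_\epsilon=g+a\sum_i\epsilon_i\beta_i,\qquad a^2=\frac{2(c-\int g^2)}{Q(F)}.$$

Then $\int g_\epsilon^2=c$, and $g_\epsilon$ has the same quantile as $g$. The Hölder norm of $g_\epsilon-g$ is $O(am^s)=o(1)$. Hence every $g_\epsilon$ lies in $O$ for large $n$.

The $\chi^2$-divergence from $g^{\otimes n}$ of the uniform mixture of the $g_\epsilon^{\otimes n}$ is at most

$$\prod_i\cosh\Big(na^2\int\beta_i^2/g\Big)-1\le\exp(Cn^2a^4/m)-1\to0.$$

Thus the risk in (14) is at most $w+o(1)$ at $g_{n,t}$, for every fixed $t$.

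On the other hand, the experiments $g_{n,t}^{\otimes n}$ are locally asymptotically normal with information $E_Fu^2$. The quantile of $f(1+xu)$ is continuously differentiable in $x$, with derivative $E_F\varphi_Fu$ at zero. So (6) and (15) give a contradiction. □
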